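# Efficient estimation of a diffusion coefficient from observations without time order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion is sampled at $n$ times with step $\Delta$, and the order of the observations is then lost. We determine how much information about the diffusion coefficient $\sigma$ remains when $\Delta\to0$ and $n\Delta/\ln^2 n\to\infty$. For a perturbation $g$ of $\sigma^2$ that preserves the stationary law, the Fisher information is equivalent to $3\zeta(3/2)(16\sqrt{\pi\Delta})^{-1}\int g^2\sigma^{-5}$. This depends neither on $n$ nor on the drift. When also $n\Delta^2\to0$, we obtain the exact asymptotic minimax risk over Sobolev balls and attain it by least squares estimators computed from the unordered sample.

## 1. Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$

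with unknown coefficients and invariant density $\mu$. Comte, Genon-Catalot and Rozenholc [3] estimate $b$ and $\sigma^2$ by treating a discrete sample as regression data. The points $X_{j\Delta}$ form the design and define the empirical norm, and the increments or their squares are the responses. In ordinary regression the design says nothing about the regression function. Here, design and responses come from the same noise. We ask exactly how much is learned from *the design alone*, that is, from the order statistics of $X_\Delta,\dots,X_{n\Delta}$.

To first order these data reveal only $\mu$, and any $\sigma$ can be paired with a drift that produces this density. The information on $\sigma$ must therefore lie in the fluctuations of the empirical measure.

Estimation from ordered samples is well understood. We refer to Florens-Zmirou [5], Hoffmann [9] and [3] for high-frequency data, and to Gobet *et al.*'s work [8] for a fixed step. All these methods use consecutive pairs. Aït-Sahalia [1] obtains $\sigma$ from $\mu$, but first estimates the drift from the transitions.

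Unordered data were considered by Huang and Schneider [10] and Tran *et al.* [20], who give algorithms for linear dynamics. Pemmasani [14] studies what the law of the occupation times determines about a finite Markov chain. In continuous time, $\sigma$ can be read from the spatial quadratic variation of the occupation density (Bouleau and Yor [2]). We know of no earlier computation of the information left after sampling, nor of an efficient estimator.

In this paper we show that the unordered sample has asymptotically the Fisher information and the minimax risk of the white noise model

$$dY(x)=\sigma(x)^{-1/2}\,dx+\tau\,dB(x),\qquad \tau^2=\frac{\sqrt{\pi\Delta}}{3\zeta(3/2)},\tag{2}$$

where $B$ is a Brownian motion and $\zeta$ is Riemann's function. The order $\Delta^{1/4}$ of the noise recalls volatility estimation under measurement errors (Gloter and Jacod [7], Reiß [18]), with space in the role of time.

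The difficulty is that the likelihood is a sum over $n!$ orderings. We never evaluate it. Instead we reverse segments of the path, a move used by Pósa [17] for Hamiltonian paths, to reduce the score to a double martingale sum. We then remove the part of this sum that symmetric statistics cannot see. This second step is inspired by the Boltzmann–Gibbs principle and the nongradient method for particle systems (see [11]).

Section 2 gives the framework. Section 3 concerns the Fisher information and Section 4 the minimax risk. The proofs are in Section 5, except for three technical lemmas proved in Section 6.

## 2. Framework and assumptions

### 2.1. Model assumptions

Fix $0<\sigma_0<1<\sigma_1$, $L\ge3$, $0<r_0\le1/2$ and $R_0\ge2$. These values leave room around the model $b=-\tanh$, $\sigma=1$.

**Assumption 1.**

(i) $b\in C^1(\mathbb R)$, $\sigma\in C^2(\mathbb R)$, $\sigma_0\le\sigma\le\sigma_1$ and $|b|+|b'|+|\sigma'|+|\sigma''|\le L$.

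(ii) $\operatorname{sgn}(x)b(x)\le-r_0$ for $|x|\ge R_0$.

We denote this class of coefficients by $\mathcal C$ and write $a=\sigma^2$ and $h=\sqrt\Delta$. The invariant density is $\mu(x)\propto a(x)^{-1}\exp(\int_0^x2b/a)$. The functions $\mu$, $(\ln\mu)'$ and $(\ln\mu)''$ are bounded, $\mu$ is bounded below on $[-3,4]$, and

$$\int_y^\infty\mu\le C\mu(y)\quad(y\ge-3),\qquad\int_{-\infty}^y\mu\le C\mu(y)\quad(y\le4).\tag{3}$$

**Assumption 2.** $X_0$ has density $\mu$.

**Assumption 3.** $\Delta=\Delta_n\to0$ and $n\Delta/\ln^2n\to\infty$.

The process is then reversible. We observe the $\sigma$-field $\mathcal O_n$ generated by the order statistics of $X_\Delta,\dots,X_{n\Delta}$. All constants and $o(1)$ terms are uniform over $\mathcal C$. We write $\|\cdot\|_p$ for $\mathbb L^p$-norms of random variables and $\|\cdot\|$ for the norm of $\mathbb L^2(dx)$.

### 2.2. Filters

A *filter* is a non-zero function $\psi$ whose Fourier transform $\hat\psi(\omega)=\int e^{-i\omega z}\psi(z)\,dz$ is real, even, smooth and compactly supported in $\mathbb R\setminus\{0\}$. For $v>0$, set $\Sigma_v(\omega)=\coth(v\omega^2/4)$ and

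$$\Gamma_\psi(v)=\frac1{2\pi}\int\hat\psi^2\Sigma_v,\qquad\mathcal V_\psi(v)=\frac1{\pi\Gamma_\psi'(v)^2}\int\hat\psi^4\Sigma_v^2.\tag{4}$$

Note that $\Gamma'_\psi<0$. Expanding $\sinh^{-2}u=4\sum_{l\ge1}le^{-2lu}$ gives

$$c_0:=\frac1{4\pi}\int\Big(\frac{\omega^2/2}{\sinh(\omega^2/2)}\Big)^2d\omega=\frac{3\zeta(3/2)}{16\sqrt\pi},$$

so that $\tau^2=h/(16c_0)$. By the Cauchy–Schwarz inequality,

$$\inf_\psi\mathcal V_\psi(v)=\frac{4\pi}{\int(\partial_v\ln\Sigma_v)^2}=\frac{v^{5/2}}{c_0}.\tag{5}$$

The infimum is approached by smooth truncations of $\hat\psi(\omega)=|\omega|/\cosh(v\omega^2/4)$.

## 3. Fisher information of the unordered sample

For $g\in C^2$ with support in $[-1,2]$, the models

$$a_\theta=a+\theta g,\qquad b_\theta=(a_\theta\mu)'/(2\mu)\tag{6}$$

all have invariant density $\mu$. Let $S_n(g)$ be the score of the ordered sample at $\theta=0$. The Fisher information of the unordered sample is

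$$\mathcal I_n(g)=\mathbb E\big[\mathbb E(S_n(g)\mid\mathcal O_n)^2\big].$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\sqrt\Delta\;\mathcal I_n(g)=\frac{3\zeta(3/2)}{16\sqrt\pi}\int\frac{g^2(x)}{\sigma^5(x)}\,dx+o(1),\tag{7}$$

*uniformly over $\mathcal C$ and over the functions $g$ as above with $\|g\|_\infty\le1$ and $\|g'\|_\infty\le\Delta^{-1/4}$.*

No upper bound on $n$ is assumed. Thus, beyond a horizon of order $\ln^2n$, observing for longer adds nothing to the leading term. The density $\mu$ is also absent: a frequently visited part of $[-1,2]$ is no more informative than a rarely visited one.

In terms of $\vartheta=\sigma^{-1/2}$, whose variation is $\dot\vartheta=-g/(4a^{5/4})$, formula (7) reads $\tau^2\mathcal I_n(g)=\|\dot\vartheta\|^2+o(1)$. This is the information of model (2).

## 4. Estimation of the diffusion coefficient

### 4.1. Least squares estimators

We estimate $\vartheta$ on $A=[0,1]$. For an integer $s\ge3$ and $K>0$, let $\mathcal C(s,K)$ be the set of models in $\mathcal C$ with $\vartheta\in H^s(A)$ and $\int_A(\vartheta^{(s)})^2\le K$.

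Fix $\varepsilon>0$. By (5) and compactness, we can choose filters $\psi_1,\dots,\psi_R$ and smooth functions $\lambda_r\ge0$ with $\sum_r\lambda_r=1$ near $[\sigma_0^2,\sigma_1^2]$, such that

$$\mathcal V_{\psi_r}(v)\le(1+\varepsilon)v^{5/2}/c_0\quad\text{whenever }\lambda_r(v)>0.$$

Write $\Gamma_r=\Gamma_{\psi_r}$ and $f_r=\Gamma_r\circ a$, and define the $\mathcal O_n$-measurable statistics

$$Z_r(x)=\sum_{j=1}^n\psi_r\Big(\frac{X_{j\Delta}-x}h\Big),\qquad N(x)=\sum_{j=1}^n\mathbb 1_{\{|X_{j\Delta}-x|\le h/2\}}.$$

The regression equation that replaces that of [3] is $Z_r^2=f_rN+\text{noise}$.

Let $\mathcal S_D$ be the space of piecewise polynomials of degree less than $s$ on $D=\lceil h^{-1/(2s+1)}(\ln n)^{1/3}\rceil$ equal cells of $A$. If $\inf_AN>0$, set

$$\hat f_r=\arg\min_{t\in\mathcal S_D}\int_A\{N(x)t^2(x)-2Z_r^2(x)t(x)\}\,dx,\tag{8}$$

and otherwise set $\hat f_r=0$. Choose a smooth compactly supported function $G$ on $\mathbb R^R$ such that

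$$G(y)=\sum_r\lambda_r(\Gamma_1^{-1}(y_1))\,\{\Gamma_r^{-1}(y_r)\}^{-1/4}\tag{9}$$

near the curve $\{(\Gamma_r(v))_r:\sigma_0^2\le v\le\sigma_1^2\}$. Our preliminary estimator is $\tilde\vartheta=G(\hat f_1,\dots,\hat f_R)$.

### 4.2. Exact minimax risk

Let

$$\mathcal R_\Delta=\{K(2s+1)\}^{1/(2s+1)}\Big(\frac{s\,\tau^2}{\pi(s+1)}\Big)^{2s/(2s+1)}.$$

By Pinsker's theorem [16], in the non-periodic form of Nussbaum [13], there are finite-rank linear contractions $\mathcal P_\tau$ of $\mathbb L^2(A)$ such that

$$\sup_{\|f^{(s)}\|^2\le K}\|\mathcal P_\tau f-f\|^2+\tau^2\|\mathcal P_\tau\|_{\rm HS}^2=(1+o(1))\mathcal R_\Delta.\tag{10}$$

We set $\hat\vartheta=\mathcal P_\tau\tilde\vartheta$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $n\Delta^2\to0$. Then*

$$\inf_{\check\vartheta}\ \sup_{\mathcal C(s,K)}\mathbb E\int_A(\check\vartheta-\sigma^{-1/2})^2=(1+o(1))\,\mathcal R_\Delta,\tag{11}$$

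*where the infimum is over all $\mathcal O_n$-measurable estimators. The maximal risk of $\hat\vartheta$ is at most $(1+\varepsilon+o(1))\mathcal R_\Delta$.*

Letting $\varepsilon$ decrease slowly enough with $n$ gives an estimator that attains (11). The rate is $\Delta^{s/(2s+1)}$, to be compared with $n^{-2s/(2s+1)}$ for ordered data in [3], under the same conditions on $n$ and $\Delta$. The estimator uses neither $b$ nor $\mu$, but it does use $s$, $K$, $\sigma_0$ and $\sigma_1$. We do not address adaptation, and we do not claim equivalence with (2) in Le Cam's sense.

## 5. Proofs

### 5.1. Preliminary bounds

Let $P$ be the transition operator at lag $\Delta$ and $\mathcal F_j=\sigma(X_{i\Delta},i\le j)$. For a function $F$, put $F^x(y)=F((y-x)/h)$. Let $\rho(z)=(1+|z|)^{-4}$. Centres $x,x'$ range over $[-2,3]$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $Q_v$ for convolution with $\varphi_v$.

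**Lemma 1.** *Let $0\le q\le C$ vanish outside $[-3,4]$, with $\mu(q)\ge ch$. For $0<t\le1$,*

$$\mathbb P\Big(\Big|\sum_{j\le l}q(X_{j\Delta})-l\mu(q)\Big|>tl\mu(q)\Big)\le Ce^{-ct^2l\Delta}.$$

*Moreover, $\|\sum_{j\le l}\rho^x(X_{j\Delta})\|_p\le C_plh$ if $l\Delta\ge1$.*

**Lemma 2.** *If $|q|\le C\rho^x$, $p\ge2$ and $l\le n$, then*

$$\Big\|\sum_{j\le l}\{q(X_{j\Delta})-\mu(q)\}\Big\|_p\le C_p\sqrt n\,\big(h^{1/p}+|\mu(q)|/h\big).$$

Call $\alpha_j=\alpha(X_{j\Delta},X_{(j+1)\Delta})$ an *increment localized at $x$* if $\mathbb E(\alpha_j\mid\mathcal F_j)=0$ and $|\alpha(y,y')|\le C(\rho^x(y)+\rho^x(y'))$. Set

$$M_j(\alpha)=\sum_{i<j}\alpha_i,\qquad J(\alpha,\beta)=\sum_{j<n}M_j(\alpha)\beta_j.$$

Burkholder's inequality and Lemma 1 give, for fixed $\delta>0$ and large $n$,

$$\big\|\max_j|M_j|\big\|_p\le C_p\sqrt{nh},\qquad\Big\|\max_{|j-l|\le\delta n+1}|M_j-M_l|\Big\|_4\le C\delta^{1/4}\sqrt{nh}.\tag{12}$$

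For the second bound, add the fourth moments over $O(1/\delta)$ time blocks.

**Lemma 3.** *If $\alpha,\beta$ are localized at $x$ and $\alpha',\beta'$ at $x'$, then, uniformly,*

$$\mathbb E[J(\alpha,\beta)J(\alpha',\beta')]=\frac{n^2}2\,\mathbb E(\alpha_1\alpha'_1)\,\mathbb E(\beta_1\beta_1')+o(1)(nh)^2\rho^x(x')^{1/2}.$$

### 5.2. The regression equation

For given $x$ and $r$, define $F_r$ by $\hat F_r=\hat\psi_r/(1-e^{-a(x)\omega^2/2})$, so that $F_r-Q_{a(x)}F_r=\psi_r$. Put

$$\beta_r^x(y,y')=F_r^x(y')-PF_r^x(y),\qquad\eta_r(x)=\frac2{nh}J(\beta_r^x,\beta_r^x),$$

$$\xi=\sum_rc_r\eta_r,\qquad c_r=\frac{\partial_rG(f_1,\dots,f_R)}\mu=-\frac{\lambda_r(a)}{4a^{5/4}\,\Gamma_r'(a)\,\mu}\ge0.$$

**Proposition 1.** *Uniformly for $x\in[-1,2]$,*

$$\frac{(Z_r(x)-\mathbb EZ_r(x))^2-f_r(x)N(x)}{nh}=\eta_r(x)+e_r(x),\qquad\|e_r(x)\|_2=o(\sqrt h).\tag{13}$$

*If $n\Delta^2\to0$, this also holds without centring $Z_r$. For all $t\in\mathbb L^2([-1,2])$,*

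$$\Big\|\int t\eta_r\Big\|_4^2\le Ch\|t\|^2,\qquad\mathbb E\Big(\int t\xi\Big)^2\le(1+\varepsilon+o(1))\tau^2\|t\|^2.\tag{14}$$

**Proof.** For $F$ in a bounded subset of the Schwartz space,

$$|PF^x-(Q_{a(x)}F)^x|\le Ch\rho^x.\tag{15}$$

To see this, start the diffusion at $x+hz$. The variables $(X_\Delta-x)/h$ and $z+\sigma(x)W_\Delta/h$ differ by $O(h(1+|z|))$ in $\mathbb L^2$. Both lie within a distance $V$ of $z$, where $V$ has bounded moments of all orders. Between them, $|F'|\le C(1+V)^5(1+|z|)^{-5}$, which gives (15).

Hence $\beta_r^x$ is localized at $x$. By (15) and Plancherel's formula,

$$\begin{aligned}\mathbb E(\beta^x_{r,1}\beta^{x'}_{r',1})&=\mu\big(F_r^xF_{r'}^{x'}-PF_r^x\,PF_{r'}^{x'}\big)\\&=h\mu(x)\,C_{rr'}\Big(\frac{x-x'}h\Big)+O(h^2),\end{aligned}\tag{16}$$

where $\hat C_{rr'}=\hat\psi_r\hat\psi_{r'}\Sigma_{a(x)}$. This covariance is also $O(h\rho^x(x'))$.

Drop the index $r$. We have $\psi^x=F^x-PF^x+hq_1$ with $|q_1|\le C\rho^x$. Since $\int\psi=\int z\psi=0$ and $\mu''$ is bounded, $\mu(q_1)=\mu(\psi^x)/h=O(h^2)$. Now

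$$Z-\mathbb EZ=M_n(\beta^x)+F^x(X_\Delta)-PF^x(X_{n\Delta})+h\sum_{j\le n}\{q_1(X_{j\Delta})-\mu(q_1)\}.$$

By Lemma 2, the terms after $M_n$ are $O(1+\sqrt n\,h^{5/4})=o(\sqrt n\,h)$ in $\mathbb L^4$. The mean $\mathbb EZ=O(nh^3)$ is also $o(\sqrt n\,h)$ when $n\Delta^2\to0$. So the square differs from $M_n^2=2J(\beta^x,\beta^x)+\sum_j(\beta_j^x)^2$ by $o(nh^{3/2})$ in $\mathbb L^2$.

Let $q_2=P((F^x)^2)-(PF^x)^2-f(x)\mathbb 1_{\{|\cdot-x|\le h/2\}}$. By (16), $\mu(q_2)=O(h^2)$. Orthogonality of martingale increments and Lemma 2 give

$$\Big\|\sum_j(\beta_j^x)^2-f(x)N(x)\Big\|_2\le C(\sqrt{nh}+nh^2)=o(nh^{3/2}).$$

This proves (13).

Since $\int|\beta_j^x|\,dx\le Ch$, the Cauchy–Schwarz inequality yields

$$\sum_j\Big(\int t(x)M_j(\beta^x)\beta^x_j\,dx\Big)^2\le Ch\int t^2(x)\max_jM_j(\beta^x)^2\sum_j|\beta_j^x|\,dx.$$

The right side is $O(h(nh)^2\|t\|^2)$ in $\mathbb L^2$. Burkholder's inequality gives the first part of (14).

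Finally, Lemma 3 and (16) give

$$\mathbb E\,\eta_r(x)\eta_{r'}(x')=2\mu(x)^2C_{rr'}((x-x')/h)^2+o(1)\rho^x(x')^{1/2}.$$

The $c_r$ are Lipschitz, so Plancherel's formula and Minkowski's inequality imply

$$\begin{aligned}\frac1h\int|\mathbb E\,\xi(x)\xi(x')|\,dx'&\le\frac{\mu(x)^2}\pi\int\Big(\sum_rc_r(x)\hat\psi_r^2\Big)^2\Sigma_{a(x)}^2+o(1)\\&\le\frac{1+\varepsilon}{16c_0}+o(1).\end{aligned}$$

Schur's test concludes the proof. $\square$

### 5.3. The score

Let $\Lambda(x)=\int_0^x1/\sigma$ and $Y_t=\Lambda(X_{t\Delta})/h$. This change of scale, kept fixed when $\theta$ varies, preserves $\mathcal O_n$. The process $Y$ has unit diffusion coefficient. Its invariant density $m$ satisfies

$$m(\Lambda(x)/h)=h\sigma(x)\mu(x),\qquad(\ln m)'=O(h),\qquad(\ln m)''=O(h^2).$$

Below, $k$ ranges over the $O(1/h)$ integers such that $[k,k+1)$ meets $\Lambda([-1,2])/h$. We put $m_k=m(k)\asymp h$, $\tilde g(u)=(g/a)(\Lambda^{-1}(hu))$ and $g_k=\tilde g(k)$.

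By Girsanov's formula, as in [4], the transition density of $Y$ is

$$p_t(u,y)=(m(y)/m(u))^{1/2}q_t(u,y),$$

where $q_t$ is the Brownian Feynman–Kac kernel with a potential $V=O(h^2)$. Thus $q_t(u,y)=\varphi_t(y-u)e^{O(h^2)}$ for $t\le1$, and the symmetric density $\mathsf p$ of $(Y_1,Y_2)$ satisfies

$$\mathsf p(k+y,k+z)=m_k\,\varphi(z-y)\,e^{O(h(1+|y|+|z|))}.\tag{17}$$

Differentiating $q_t(u,y)=\varphi_t(y-u)-\int_0^t\!\int\varphi_{t'}(z-u)V(z)q_{t-t'}(z,y)\,dz\,dt'$ in $u$ also gives

$$|\partial_up_t(u,y)+\varphi_t'(y-u)|\le Ch\,t^{-1}e^{-0.45(y-u)^2/t},\qquad t\le1.\tag{18}$$

Under (6), the generator of $Y$ is $f\mapsto((1+\theta\tilde g)mf')'/(2m)$. Duhamel's formula reads

$$\mathsf p^\theta(y,z)-\mathsf p(y,z)=-\frac\theta2\int_0^1\!\!\int\tilde g(u)m(u)\,\partial_up^\theta_t(u,y)\,\partial_up_{1-t}(u,z)\,du\,dt.$$

For fixed $n$, Gaussian gradient bounds hold for $p^\theta$ locally uniformly in $\theta$, by the same argument. The same formula at time $t$ then shows that $p_t^\theta\to p_t$. Integration by parts in $u$ and dominated convergence show that the derivative $\dot{\mathsf p}$ is obtained by dividing by $\theta$ and replacing $p^\theta$ by $p$. These bounds also show that $\partial_\theta\mathsf p^\theta/(m\otimes m)$ is bounded, so expectations of bounded statistics may be differentiated under the integral sign. The score is $S_n=\sum_{j<n}(\dot{\mathsf p}/\mathsf p)(Y_j,Y_{j+1})$.

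For a kernel $\alpha$ on $\mathbb R^2$, define

$$\|\alpha\|_*=\sup_{y,z}|\alpha(y,z)|e^{0.4(|y|+|z|)^2},\qquad\alpha_{k,j}=\frac{m_k\,\alpha(Y_j-k,Y_{j+1}-k)}{\mathsf p(Y_j,Y_{j+1})}.$$

If $\int\alpha(y,z)\,dz=0$ for all $y$, then $\mathbb E(\alpha_{k,j}\mid\mathcal F_j)=0$. Splitting the integral in $u$ into unit intervals gives

$$S_n=\sum_k\sum_{j<n}(\kappa^{(k)})_{k,j},\qquad\|\kappa^{(k)}-g_k\kappa\|_*\le C\sqrt h,\tag{19}$$

where

$$\kappa(y,z)=-\frac12\int_0^1\!\!\int_0^1\varphi_t'(y-u)\varphi'_{1-t}(z-u)\,du\,dt.$$

The bound in (19) follows from (18), from $\|\tilde g'\|_\infty\le C\sqrt h$, and from

$$\int_0^1\!\!\int_0^1\frac{e^{-0.45\{(y-u)^2/t+(z-u)^2/(1-t)\}}}{t(1-t)}\,du\,dt\le Ce^{-0.41(|y|+|z|)^2}.$$

For this last inequality, use $0.03$ of the exponent to integrate in $u$, which gives a factor $\sqrt{t(1-t)}$. Then note that the braces are at least $(|y-u|+|z-u|)^2$.

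The kernels $\kappa^{(k)}$ and $\kappa$ are symmetric, and both their marginals vanish. Moreover, $\kappa$ is continuous and

$$\sum_{k\in\mathbb Z}\kappa(y-k,z-k)=\tfrac12\varphi''(y-z).\tag{20}$$

### 5.4. Reversal of segments

Define the seminorm $[V]=\sqrt h\,\|\mathbb E(V\mid\mathcal O_n)\|_2$, so that $[S_n]^2=h\mathcal I_n(g)$. Suppose that $V_{k,j}$ is $\mathcal F_{j+1}$-measurable, with $\mathbb E(V_{k,j}\mid\mathcal F_j)=0$ and $\mathbb E(V_{k,j}^2\mid\mathcal F_j)^{1/2}\le W_k\,\rho(Y_j-k)$ for some random variables $W_k$. Then

$$\Big[\sum_{k,j}V_{k,j}\Big]\le C\sqrt{nh}\,\max_k\|W_k\|_4.\tag{21}$$

Indeed, $\sum_k\rho(\cdot-k)$ is bounded, so the second moment of the sum is at most $C\sum_k\mathbb E\{W_k^2\sum_j\rho(Y_j-k)\}$, and Lemma 1 applies.

Let $\mathcal M_0$ be the span of the kernels $B\otimes B'$, where $B,B'$ are bounded with compact support and $\int B'=0$. Let $\mathcal D_0$ be the span of those for which also $\int B=0$. For $\alpha\in\mathcal M_0$, the sequence $\alpha_k=(\alpha_{k,j})_j$ is an increment localized at $\Lambda^{-1}(hk)$.

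Let $\chi=\mathbb 1_{[0,1)}$ and set

$$\bar\chi_{k,j}=\frac{m_k\chi(Y_j-k)}{m(Y_j)},\qquad d_{k,j}=\bar\chi_{k,j}-(\chi\otimes\chi)_{k,j},\qquad N^k_{l,j}=1+\sum_{i=l}^j\bar\chi_{k,i}.$$

Then $d_k$ is also a localized increment. For $1\le l<j<n$, put $E_{l,j}(z)=\sum_{i=l}^{j-1}(\chi\otimes\alpha(\cdot,z))_{k,i}$ and

$$R^k_{l,j}\alpha=\frac1{N^k_{l,j}}\Big\{\Big(1+\bar\chi_{k,j}+\sum_{i=l}^{j-1}d_{k,i}\Big)\alpha_{k,j}+(\chi\otimes E_{l,j})_{k,j}\Big\}.\tag{22}$$

The next lemma replaces $\alpha_{k,j}$ by this variable, which is smaller by a factor $\sqrt{nh}$.

**Lemma 4.** *Let $\|\alpha\|_*<\infty$, let both marginals of $\alpha$ vanish, and fix $\delta>0$.*

(i) *If $\Theta$ is a bounded function of $Y_1,\dots,Y_n$, symmetric in $Y_{l+1},\dots,Y_j$, then $\mathbb E(\Theta\,\alpha_{k,j})=\mathbb E(\Theta\,R^k_{l,j}\alpha)$.*

(ii) *We have $\mathbb E(R^k_{l,j}\alpha\mid\mathcal F_j)=0$. For all $j-l\ge\delta n/2$,*

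$$\mathbb E((R^k_{l,j}\alpha)^2\mid\mathcal F_j)^{1/2}\le W_k\,\rho(Y_j-k),\qquad\|W_k\|_4\le C_\delta\|\alpha\|_*(nh)^{-1/2}.$$

(iii) *If $\alpha\in\mathcal D_0$, then for the same $l,j$ we have $|R^k_{l,j}\alpha|\le W_k\,\rho(Y_j-k)$, with $\|W_k\|_p=O((nh)^{-1/2})$ for every $p$.*

**Proof.** (i) The density of $(Y_1,\dots,Y_n)$ is

$$\prod_{i\le n}m(y_i)\prod_{i<n}\frac{\mathsf p(y_i,y_{i+1})}{m(y_i)m(y_{i+1})}.$$

Fix $l\le i<j$ and divide this density by $\mathsf p(y_i,y_{i+1})\mathsf p(y_j,y_{j+1})$. As $\mathsf p$ is symmetric, the quotient is invariant under reversal of $y_{i+1},\dots,y_j$. So are $\Theta$ and $N^k_{l,j}$. The reversal exchanges $y_{i+1}$ and $y_j$, whence

$$\mathbb E\Big\{\frac\Theta{N^k_{l,j}}(\chi\otimes\chi)_{k,i}\,\alpha_{k,j}\Big\}=\mathbb E\Big\{\frac\Theta{N^k_{l,j}}(\chi\otimes E_{i,i+1})_{k,j}\Big\}.$$

Sum over $i$ and use $N^k_{l,j}=1+\bar\chi_{k,j}+\sum_{i=l}^{j-1}\{d_{k,i}+(\chi\otimes\chi)_{k,i}\}$.

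(ii) The conditional mean vanishes because $\int\alpha(y,z)\,dz=0$, and hence $\int E_{l,j}=0$. Assume $\|\alpha\|_*=1$ and set $|E|_\circ^2=\int E(z)^2e^{0.6z^2}dz$. By (17),

$$\mathbb E(\alpha_{k,j}^2\mid\mathcal F_j)\le Ce^{-(Y_j-k)^2/4},\qquad\mathbb E((\chi\otimes E_{l,j})_{k,j}^2\mid\mathcal F_j)\le C\chi(Y_j-k)|E_{l,j}|_\circ^2.$$

Since $\int\alpha(y,z)\,dy=0$, the process $(E_{1,j})_j$ is a martingale in the Hilbert space with norm $|\cdot|_\circ$. For $2\le p<5$, the conditional $p$th moment of its $i$th increment is at most

$$C\chi(Y_i-k)\int e^{-0.4py^2+0.5(p-1)y^2+C|y|}\,dy\le C\chi(Y_i-k).$$

For Hilbert-valued martingales, Rosenthal's inequality [15] bounds the $p$th moment of the maximum, up to a constant, by the moment of order $p/2$ of the sum of conditional variances plus the sum of the $p$th moments of the increments. With Lemma 1, this gives $\|\max_{l,j}|E_{l,j}|_\circ\|_{9/2}\le C\sqrt{nh}$.

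By Lemma 1 again, $N^k_{l,j}\ge c\delta nh$ for all the windows considered, outside an event whose probability is smaller than every power of $1/n$. Always $N^k_{l,j}\ge1$. Hölder's inequality and (12) now give (ii), with

$$W_k=C\max_{j-l\ge\delta n/2}\frac{1+|\sum_{i=l}^{j-1}d_{k,i}|+|E_{l,j}|_\circ}{N^k_{l,j}}.$$

(iii) For $\alpha=B\otimes B'$, we have $E_{l,j}=B'\sum_{i=l}^{j-1}(\chi\otimes B)_{k,i}$. So (12) applies for every $p$. $\square$

### 5.5. Proof of Theorem 1

*Step 1: negligible double sums.* Let $\beta\in\mathcal D_0$, and let $\alpha_k$ be any increments localized at the points $\Lambda^{-1}(hk)$, with a common constant. We claim that

$$\Big[\sum_k\frac{g_k}{nm_k}J(\alpha_k,\beta_k)\Big]\to0,\qquad\Big[\sum_k\frac{g_k}{nm_k}J(\beta_k,\alpha_k)\Big]\to0.\tag{23}$$

In the first sum, replace $M_j(\alpha_k)$ by $M_l(\alpha_k)$, where $l=\max(1,j-\lceil\delta n\rceil)$. By (12) and (21), this costs $O(\delta^{1/4})$. Terms with $l=1$ vanish. For the others, $M_l(\alpha_k)$ depends only on $Y_1,\dots,Y_l$, so Lemma 4(i) allows us to replace $\beta_{k,j}$ by $R^k_{l,j}\beta$. By Lemma 4(iii) and (21), the resulting sum has seminorm at most $C_\delta(nh)^{-1/2}$.

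In the second sum, the products $\beta_{k,i}\alpha_{k,j}$ with $i\le\delta n$ contribute $O(\delta^{1/4})$. For $\delta n<i<j$, the variable $\alpha_{k,j}$ does not involve $Y_1,\dots,Y_i$, so we may replace $\beta_{k,i}$ by $R^k_{1,i}\beta$. Burkholder's inequality and Lemmas 1 and 4(iii) give

$$\Big\|\max_j\Big|\sum_{\delta n<i<j}R^k_{1,i}\beta\Big|\Big\|_4\le C_\delta.$$

Then (21) again gives $C_\delta(nh)^{-1/2}$. Letting $n\to\infty$ and then $\delta\to0$ proves (23).

*Step 2: reduction of the score.* For $H=\alpha\otimes\beta$ with $\alpha,\beta\in\mathcal M_0$, put

$$\mathcal T(H)=\sum_k\frac{2g_k}{nm_k}J(\alpha_k,\beta_k),$$

and extend $\mathcal T$ linearly to the algebraic tensor product $\mathcal M_0\otimes\mathcal M_0$.

Given $\varepsilon'>0$, choose a symmetric kernel $\kappa^0=\sum_\ell B_\ell\otimes B_\ell'\in\mathcal D_0$ with $\|\kappa-\kappa^0\|_*\le\varepsilon'$. To obtain it, approximate $\kappa$ by a symmetric compactly supported step function in the norm with $0.405$ in place of $0.4$. Then apply $B\mapsto B-\chi\int B$ in each variable. With $H_0=\sum_\ell(\chi\otimes B_\ell)\otimes(\chi\otimes B_\ell')$, we claim that

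$$[S_n-\mathcal T(H_0)]\le C\varepsilon'+o(1).\tag{24}$$

For a symmetric kernel $\alpha$, reversal of the whole sample gives $\mathbb E(\alpha_{k,j}\mid\mathcal O_n)=\mathbb E(\alpha_{k,n-j}\mid\mathcal O_n)$. Define

$$w_j=\begin{cases}0,&j<\delta n,\\2j/n,&\delta n\le j\le(1-\delta)n,\\2,&j>(1-\delta)n.\end{cases}$$

Then $w_j+w_{n-j}=2$. By Lemma 4(i), if the marginals of $\alpha$ vanish, $\sum_j\alpha_{k,j}$ may therefore be replaced by $\sum_jw_jR^k_{1,j}\alpha$.

Apply this first to $\kappa^{(k)}-g_k\kappa^0$, with $\delta=1/4$. By (19), Lemma 4(ii) and (21), these kernels contribute at most $C\varepsilon'+o(1)$.

Apply it next to $g_k\kappa^0$, with small $\delta$. For each term $B\otimes B'$ of $\kappa^0$,

$$\begin{aligned}w_jR^k_{1,j}(B\otimes B')=\frac{w_j}{N^k_{1,j}}\big\{&(1+\bar\chi_{k,j}+M_j(d_k))(B\otimes B')_{k,j}\\&+M_j((\chi\otimes B)_k)\,(\chi\otimes B')_{k,j}\big\}.\end{aligned}$$

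Lemma 1 shows that $\max_{j\ge\delta n}|jm_k/N^k_{1,j}-1|\to0$ in $\mathbb L^8$. By (12) and (21), replacing $w_j/N^k_{1,j}$ by $2/(nm_k)$ and dropping $1+\bar\chi_{k,j}$ costs $O(\delta^{1/4})+o(1)$. The terms containing $M_j(d_k)$ are then negligible by (23), and the others sum to $\mathcal T(H_0)$. This proves (24).

*Step 3: the upper bound.* Let $\mathcal M$ be the Hilbert space of kernels with $\int\alpha(y,z)\,dz=0$ and squared norm $\iint\alpha(y,z)^2/\varphi(z-y)\,dy\,dz$. The space $\mathcal M_0$ is dense in it, since $\alpha\perp\mathcal M_0$ forces $\alpha(y,z)/\varphi(z-y)$ to depend on $y$ alone.

For $H\in\mathcal M_0\otimes\mathcal M_0$, let $\bar H$ be the sum of its translates under simultaneous integer shifts of all four variables. Let $|\bar H|$ be its tensor product norm, computed over a fundamental domain of these shifts. Lemma 3 and (17) give

$$h\,\mathbb E\,\mathcal T(H)^2=2|\bar H|^2\,h\sum_kg_k^2+o(1)=2|\bar H|^2\int g^2\sigma^{-5}+o(1).\tag{25}$$

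By (23), we may subtract from $H_0$ any element of $\mathcal N=\mathcal M_0\otimes\mathcal D_0+\mathcal D_0\otimes\mathcal M_0$. The kernel $H_1(x,y,z,w)=\chi(x)\chi(z)\kappa(y,w)$ satisfies $|\bar H_1-\bar H_0|\le C\varepsilon'$. So the upper bound in (7) follows from

$$\inf_{H\in\mathcal N}|\bar H_1-\bar H|^2\le c_0/2.\tag{26}$$

To prove (26), write $Q=Q_1$. For a Schwartz function $f$, define $\nabla f(y,z)=(f(z)-Qf(y))\varphi(z-y)$. Then $\nabla f\in\mathcal M$ and

$$\|\nabla f\|_{\mathcal M}^2=\langle f,(1-Q^2)f\rangle,\qquad\langle\alpha,\nabla f\rangle_{\mathcal M}=\iint\alpha(y,z)f(z)\,dy\,dz.$$

Hence $(1-Q^2)^{1/2}f\mapsto\nabla f$ extends to an isometry $U:\mathbb L^2(\mathbb R)\to\mathcal M$. It commutes with translations, and its range is orthogonal to $\mathcal D_0$.

In fact, $\mathcal M=\overline{\mathcal D_0}\oplus\operatorname{range}U$. Let $\alpha\in\mathcal M$ be orthogonal to both spaces. Orthogonality to $\mathcal D_0$ gives $\alpha(y,z)=(f(z)-f_*(y))\varphi(z-y)$ for some locally square integrable $f,f_*$. Since $\alpha$ has finite norm, their $\mathbb L^2$-norms on unit intervals grow at most linearly. Both marginals of $\alpha$ vanish, so $f_*=Qf$ and $f=Qf_*$. The Fourier transform of $f=Q^2f$ shows that $f$ is affine. Finiteness of the norm then forces $f$ to be constant, so $\alpha=0$.

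Let $\mathcal M_1\subset\mathcal M$ consist of the kernels that vanish for $y\notin[0,1)$. We may take the fundamental domain to be either $\{x\in[0,1)\}$ or $\{z\in[0,1)\}$. This identifies the shift-invariant kernels isometrically with $\mathcal M_1\otimes\mathcal M$ and with $\mathcal M\otimes\mathcal M_1$, as Hilbert tensor products. The projection $UU^*$ therefore acts on either factor. The two resulting projections $\Pi_1,\Pi_2$ commute, as is seen by taking Fourier series in the integer shift. In the decomposition

$$\bar H_1-\Pi_1\Pi_2\bar H_1=(1-\Pi_2)\bar H_1+(1-\Pi_1)\Pi_2\bar H_1,$$

the first term lies in $\mathcal M_1\otimes\overline{\mathcal D_0}$ and the second in $\overline{\mathcal D_0}\otimes\mathcal M_1$. Both are thus limits of kernels $\bar H$ with $H\in\mathcal N$. The left side of (26) is consequently at most

$$|\Pi_1\Pi_2\bar H_1|^2=\int_0^1\!\!\int_{\mathbb R}K_1(y,w)^2\,dw\,dy,\qquad K_1=(U^*\otimes U^*)\bar H_1.$$

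Let $f,f_*$ have smooth Fourier transforms compactly supported away from $0$. By (20), the pairing of $\bar H_1$ with $\nabla f\otimes\nabla f_*$ over $\mathbb R^4$ equals $\frac12\iint f(y)f_*(w)\varphi''(y-w)\,dy\,dw$. These pairings determine $K_1$. They give $K_1(y,w)=\varrho(y-w)$, where

$$\hat\varrho(\omega)=-\frac{(\omega^2/2)e^{-\omega^2/2}}{1-e^{-\omega^2}}=-\frac{\omega^2/2}{2\sinh(\omega^2/2)}.$$

As $\int\varrho^2=c_0/2$, inequality (26) is proved.

*Step 4: the lower bound.* Let $\tilde F(y)=F_r^x(\Lambda^{-1}(hy))$. If $\int B=0$, the covariance of $\beta^x_{r,1}$ and $(\chi\otimes B)_{k,1}$ is $m_k\int B(y)\tilde F(k+y)\,dy$. Lemma 3 and (20) therefore give

$$\begin{aligned}\mathbb E\{\eta_r(x)\mathcal T(H_0)\}&=\frac2h\sum_kg_km_k\iint\tilde F(k+y)\tilde F(k+z)\kappa^0(y,z)\,dy\,dz+o(1)\\&=\frac{\mu g}\sigma\iint F_r(\sigma y)F_r(\sigma z)\varphi''(y-z)\,dy\,dz+O(\varepsilon')+o(1)\\&=\mu\,g\,\Gamma_r'(a)+O(\varepsilon')+o(1).\end{aligned}$$

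Here $\mu,g,\sigma,a$ are evaluated at $x$, and the last line is Plancherel's formula. Thus $\mathbb E\{\xi(x)\mathcal T(H_0)\}=\dot\vartheta(x)+O(\varepsilon')+o(1)$.

The variable $\Phi=\int\dot\vartheta\sum_rc_r(\eta_r+e_r)$ is $\mathcal O_n$-measurable by (13). Using (13), (14), (24) and (25), and letting $\varepsilon'\to0$, we get

$$\mathbb E(\Phi S_n)=\|\dot\vartheta\|^2+o(1),\qquad\mathbb E\Phi^2\le\tau^2\{(1+\varepsilon)\|\dot\vartheta\|^2+o(1)\}.$$

Hence

$$\tau^2\mathcal I_n(g)\ge2\mathbb E(\Phi S_n)-\tau^{-2}\mathbb E\Phi^2\ge(1-\varepsilon)\|\dot\vartheta\|^2+o(1).$$

Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

### 5.6. Proof of Theorem 2

*Upper bound.* Norms are taken on $A$. Let $\Pi$ be the orthogonal projection onto $\mathcal S_D$, and let $\bar N=N/(nh)$. Apply Lemma 1 with $t=(\ln n)^{-1/3}$ to intervals with endpoints on a grid of mesh $h^2$. This shows that

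$$\Omega_n=\Big\{\sup_A|\bar N-\mu|\le C(\ln n)^{-1/3}\Big\}$$

has a complement of probability smaller than every power of $1/n$.

The kernel of $\Pi$ satisfies $\int\Pi(x,y)^2dy\le CD$, so (14) gives $\|\Pi\eta_r(x)\|_4^2\le CDh$. The $f_r$ are bounded in $H^s(A)$, so $\|f_r-\Pi f_r\|\le CD^{-s}$.

On $\Omega_n$, the normal equation of (8) and the uncentred form of (13) give

$$\Pi\{\bar N(\hat f_r-\Pi f_r)\}=\Pi\{\bar N(f_r-\Pi f_r)+\eta_r+e_r\}.$$

Let $\bar\mu$ be the cellwise average of $\mu$. Multiplication by $\bar\mu$ commutes with $\Pi$, and $|\bar N-\bar\mu|\le C(\ln n)^{-1/3}$ on $\Omega_n$. Therefore, on this event,

$$\|\hat f_r-f_r-\Pi\eta_r/\bar\mu\|\le C\{D^{-s}+\|e_r\|+(\ln n)^{-1/3}\|\Pi\eta_r\|\}.$$

The function $G$ is bounded with bounded derivatives, and $G(f_1,\dots,f_R)=\vartheta$. Also, $c_r$ varies by $O(1/D)$ on each cell. Taylor's formula and (14) yield

$$\mathbb E\|\tilde\vartheta-\vartheta-\Pi\xi\|^2\le C\{D^{-2s}+h+(\ln n)^{-2/3}Dh+(Dh)^2\}=o(\mathcal R_\Delta).$$

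Since $\xi$ is centred, (14) also gives

$$\mathbb E\|\mathcal P_\tau(\vartheta+\Pi\xi)-\vartheta\|^2\le\|\mathcal P_\tau\vartheta-\vartheta\|^2+(1+\varepsilon+o(1))\tau^2\|\mathcal P_\tau\|^2_{\rm HS}.$$

The bound for $\hat\vartheta$ follows from (10).

*Lower bound.* We use Pinsker's prior with bounded coordinates. Let $(\phi_j)_{j\ge1}$ be the non-constant elements of the trigonometric basis of $\mathbb L^2(A)$, so that $\|\phi_j^{(s)}\|\sim(\pi j)^s$. Let $0\le\chi_\varepsilon\le1$ be smooth, equal to $1$ on $A$ and supported in $[-\varepsilon,1+\varepsilon]$. Consider the models with $\mu=1/(2\cosh^2)$ and

$$\vartheta=1+\chi_\varepsilon\sum_{j<D_0}\theta_j\phi_j,\qquad a=\vartheta^{-4},\qquad b=a'/2-a\tanh.$$

Define $D_0$ and $v_j>0$ by

$$\frac{s\,\pi^{2s}\tau^2D_0^{2s+1}}{(s+1)(2s+1)}=(1-\varepsilon)K,\qquad v_j^2=\tau^2\{(D_0/j)^s-1\}.$$

Take the $\theta_j/v_j$ independent, with a common compactly supported $C^1$ density having second moment at most $1$ and Fisher information at most $1+\varepsilon$.

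Since $s\ge3$, we have $\sum_jj^2v_j\le C\tau(D_0^3+D_0^{s/2}\ln D_0)\to0$. So all these models belong to $\mathcal C$ for large $n$. The variable $\int_A(\vartheta^{(s)})^2$ is a sum of independent terms of size $O(1/D_0)$, with mean at most $(1-\varepsilon+o(1))K$. By Hoeffding's inequality, the prior gives mass at most $e^{-cD_0}$ to the complement of $\mathcal C(s,K)$. Estimators may be truncated to $[\sigma_1^{-1/2},\sigma_0^{-1/2}]$, so this event contributes $o(\mathcal R_\Delta)$ to the Bayes risk.

By Theorem 1, the Fisher information of $\mathcal O_n$ for $\theta_j$ is at most

$$\tau^{-2}\Big\{\int\chi_\varepsilon^2\phi_j^2+o(1)\Big\}\le(1+5\varepsilon)\tau^{-2},$$

uniformly in $j$ and $\theta$. The van Trees inequality [6] bounds the Bayes quadratic risk for $\theta_j$ from below by the inverse of the sum of the mean Fisher information and the prior information. Summing over $j$, the Bayes risk is at least

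$$\frac1{1+5\varepsilon}\sum_{j<D_0}\frac1{\tau^{-2}+v_j^{-2}}\sim\frac{s\,\tau^2D_0}{(1+5\varepsilon)(s+1)}=\frac{(1-\varepsilon)^{1/(2s+1)}}{1+5\varepsilon}\,\mathcal R_\Delta.$$

Letting $\varepsilon\to0$ completes the proof. $\square$

## 6. Proofs of Lemmas 1–3

Write $|\cdot|_p$ for the norm of $\mathbb L^p(\mu)$, $\mathcal L$ for the generator of $X$, and $\mathcal E(u)=\frac12\int au'^2\mu$. For $x\in[-3,4]$ and $u\in\mathbb L^p(\mu)$, we have Hardy's inequality

$$|u-u(x)|_p\le C_p|u'|_p.\tag{27}$$

To obtain it, write $|u(z)-u(x)|^p$ as the integral of its derivative, and apply Fubini's theorem, (3) and Hölder's inequality.

**Proof of Lemma 1.** We use the spectral method, as in Lezaud [12]. Let $\ell=|\lambda|\mu(q)\le c\Delta$, with $c$ small. The Markov property gives

$$\mathbb E\exp\Big(\lambda\sum_{j\le l}q(X_{j\Delta})\Big)\le C\,\|e^{\lambda q/2}e^{\Delta\mathcal L/2}\|_{\rm op}^{2(l-1)}.$$

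If $u=e^{\Delta\mathcal L/2}f$ and $|f|_2=1$, the spectral theorem gives $|u|_2^2+\Delta\mathcal E(u)\le1$. By (27), $|u(x)^2-|u|_2^2|\le C(\sqrt{\mathcal E(u)}+\mathcal E(u))$ on $[-3,4]$. Hence

$$\begin{aligned}|e^{\lambda q/2}u|_2^2&\le\mu(e^{\lambda q})\big\{1-\Delta\mathcal E(u)+C\ell\big(\sqrt{\mathcal E(u)}+\mathcal E(u)\big)\big\}\\&\le\exp\{\lambda\mu(q)+C\ell^2/\Delta\}.\end{aligned}$$

Chernoff's bound, with $\ell$ a small multiple of $t\Delta$, gives the first assertion. Taking $\ell=c\Delta$ gives $\|\sum_{j\le l}q(X_{j\Delta})\|_p\le C_pl\mu(q)$ when $l\Delta\ge1$. Apply this to $q=\rho^x\mathbb 1_{[-3,4]}$, and note that $\rho^x\le h^4$ elsewhere. $\square$

**Proof of Lemma 2.** Let $\bar q=q-\mu(q)$, and define $u$ by $u(0)=0$ and $u'(y)=2(a\mu)(y)^{-1}\int_y^\infty\bar q\mu$. Then $\mathcal Lu=-\bar q$. Use (3), writing the integral as $-\int_{-\infty}^y\bar q\mu$ when $y<x$. This gives

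$$|u'(y)|\le Ch(1+|y-x|/h)^{-3}+C|\mu(q)|.$$

By (27), $|u|_p+|u'|_p\le C(h^{1+1/p}+|\mu(q)|)$.

Stein's multiplier theorem [19, Chapter IV] states that, for the generator of a symmetric Markov semigroup, a multiplier $\lambda\int_0^\infty e^{-\lambda t}M(t)\,dt$ with $|M|\le1$ has norm at most $C_p$ on $\mathbb L^p$, $1<p<\infty$. The choice $M(t)=\lfloor t\rfloor+1-t$ gives the multiplier $\mathfrak m(\lambda)=(1-e^{-\lambda})^{-1}-\lambda^{-1}$. Thus $u_1=\mathfrak m(-\Delta\mathcal L)\bar q$ satisfies $|u_1|_p\le Ch^{1/p}$, and $u_2=u/\Delta+u_1$ solves $u_2-Pu_2=\bar q$.

The sum to be bounded is therefore a martingale with increments $u_2(X_{(j+1)\Delta})-Pu_2(X_{j\Delta})$, plus two boundary terms of norm $|u_2|_p$. By Itô's formula applied to $u$, each increment has norm at most $C(|u'|_p/h+h^{1/p})$. Burkholder's inequality and $1/\Delta\le\sqrt n/h$ give the result. $\square$

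**Proof of Lemma 3.** Let $q(y)=\mathbb E(\beta_1\beta_1'\mid X_\Delta=y)$. The left side equals

$$\mathbb E\sum_{j<n}M_j(\alpha)M_j(\alpha')\,q(X_{j\Delta}).$$

Increments of $X$ divided by $h$ have bounded conditional moments of all orders, so

$$|q|\le C\rho^x\rho^{x'}\le C\rho^x(x')(\rho^x+\rho^{x'}).$$

By (12) and Lemma 1, both the left side and the proposed main term are $O((nh)^2\rho^x(x'))$. It is thus enough to show that their difference is $o((nh)^2)$.

Divide time into blocks of length about $\delta n$, and freeze both martingales at the start of each block. By (12), the error is $O(\delta^{1/4}(nh)^2)$. On each block, Lemma 2 allows us to replace $q$ by $\mu(q)$, at a cost $O(nh\sqrt n)=o((nh)^2)$. Finally, $\mathbb E\{M_j(\alpha)M_j(\alpha')\}=(j-1)\mathbb E(\alpha_1\alpha_1')$. Sum over the blocks, and let $n\to\infty$ and then $\delta\to0$. $\square$
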